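\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\Pro}{{\sf P}}
\newcommand{\Exp}{{\sf E}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ccg}{\mathcal{C}_{\gamma}}
\newcommand{\rem}{\medskip\noindent\textit{Remark:} }

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{An Elementary Proof of Second-Order Optimality\\
in Multisensor Sequential Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The problem of detecting a change that affects an unknown part of a
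multisensor system is revisited. Fellouris and Sokolov proved that the
worst-case delays of the GLR-CUSUM and of two mixture-based CUSUM rules stay
within a constant of the best delay available to an oracle that knows the
affected part. Their proof rests on the exact optimality of CUSUM and on
renewal-theoretic expansions of its delay and of its mean time to false
alarm. We give a short, self-contained proof that uses none of these. The
delay of the three rules is bounded from above, and that of every competitor
from below, by means of the same quantity: the expected time that the
likelihood ratio spends below the threshold. The tools are a change of
measure, optional sampling and the Cauchy--Schwarz inequality. The argument
gives an explicit constant, valid at every false alarm level, and does not
need the second moment condition of the original theorem.
\end{abstract}

\section{Introduction}

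Consider a network of sensors whose observations change in distribution at an
unknown time. An alarm should follow the change quickly, and it should rarely
come before. When the post-change distribution is known, Page's CUSUM rule
\cite{page} solves Lorden's minimax version of this problem \cite{lorden}, as
was shown by Moustakides \cite{moust} and, in a different way, by Ritov
\cite{ritov}. In a network, however, one seldom knows which subset of the
system will be affected, and it is natural to ask how much delay this
ignorance costs.

Mei \cite{mei} showed that for independent sensors the cost can be made
negligible relative to the optimal delay, and Xie and Siegmund \cite{xie}
proposed a mixture rule with good empirical performance. Fellouris and Sokolov
\cite[Theorem~1]{fs} proved that the cost can be kept \emph{bounded} as false
alarms become rare, even with correlated sensors. They established this
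\emph{second-order} asymptotic optimality for the generalized likelihood ratio
(GLR) CUSUM and for two mixture-based CUSUM rules. We refer to \cite{halme}
for a recent survey.

The difficult part of this theorem is the lower bound on the delay of an
arbitrary rule. In \cite{fs} it is assembled from three results. Moustakides'
theorem, proved by Markovian optimal stopping, identifies the optimal rule.
An asymptotic formula for the mean time to false alarm of that rule
\cite{khan} locates its threshold. Renewal theory then evaluates its delay
\cite{tnb}. The delays of the three proposed rules are bounded by a further
use of the same expansion.

Our purpose is to prove the theorem without these results. We neither identify
the optimal rule nor evaluate any delay. Let $D(h)$ be the expected number of
times, after the change, at which the likelihood ratio is at most $h$. It is
immediate that each of the three rules has delay at most $D(h)$, where $h$ is a
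fixed multiple of the required mean time to false alarm, $\gamma$. We show
that every rule meeting this requirement has delay at least
$D(h)-C\sqrt{h/\gamma}$, with an explicit constant $C$. Upon subtraction,
$D(h)$ cancels. The lower bound comes down to a one-line martingale
computation for a sum of \emph{square roots} of likelihood ratios.

We now place this argument among earlier ones. Another known route to lower
bounds with bounded error goes through the optimality properties of
Shiryaev--Roberts rules \cite{pollak,polltar,poltar}; it too requires the
solution of an optimal stopping problem. Tajer \cite{tajer} characterizes the
minimax value of Pollak's criterion through an infinite-dimensional linear
program, with explicit bounds when the likelihood ratio is bounded away from
zero. The change-of-measure method of Lai \cite{lai} (see also \cite{ram}) is
elementary, but the bounds obtained there are of first order. We know of no
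earlier proof of the second-order bound that avoids solving an optimization
problem over stopping times.

Several of our ingredients are borrowed. Changing the measure on the event
that the likelihood ratio is small is the idea used in \cite{lai}. Summing over
change-points, weighted by the probability of no earlier alarm, is done in the
proof of \cite[Theorem~1]{poltar}. Passing to square roots is the classical
Bhattacharyya--Chernoff bound \cite{chernoff}. False alarms are controlled by
the mixture Shiryaev--Roberts martingale, which is used in \cite{fs} for one of
the three rules and in fact covers all of them (see also \cite{shin}). What we
add is the direct comparison with $D(h)$ and the estimate, Lemma~\ref{lem},
that makes it work.

Section~\ref{sec:general} describes the model and states the lower bound and
the main theorem. Section~\ref{sec:special} applies the same argument to two
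rules for independent sensors, and Section~\ref{sec:concl} concludes. The
proofs not given on the spot are in the \hyperref[appen]{Appendix}.
Throughout, $\bN=\{1,2,\ldots\}$, $x^+=\max\{x,0\}$,
$x\wedge y=\min\{x,y\}$, and $\Exp[\xi;B]$ is the integral of $\xi$ over the
event $B$.

\section{The general multisensor problem}\label{sec:general}

\subsection{Problem formulation}

We work in the model of \cite{fs}. The vectors $X_1,X_2,\ldots$ of sensor
readings are independent, with arbitrary dependence among the coordinates of
each, and $\cF_t:=\sigma(X_1,\ldots,X_t)$. Their density is $f_\infty$ up to a
deterministic time $\nu\ge0$ and $f_\cA$ afterwards. The index $\cA$ is the
set of parameter components that change, and it ranges over a given finite
class $\cP$. We write $\Pro^\cA_\nu$, $\Exp^\cA_\nu$ for this scenario and
$\Pro_\infty$, $\Exp_\infty$ for the one with no change.

As is implicit in \cite{fs}, each post-change distribution differs from the
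pre-change one and is absolutely continuous with respect to it. We assume
nothing else. Set
\[
 \ell_t^\cA:=\log\frac{f_\cA(X_t)}{f_\infty(X_t)},\qquad
 \Lambda^\cA_{s:t}:=\prod_{j=s+1}^{t}\exp(\ell_j^\cA),\quad 0\le s\le t,
\]
so that $\Lambda^\cA_{t:t}=1$ and
\begin{equation}\label{eq:com}
 \Pro_\nu^\cA(B)=\Exp_\infty[\Lambda^\cA_{\nu:t};B],
 \qquad B\in\cF_t,\quad t\ge\nu .
\end{equation}
In particular, $\Pro_\nu^\cA$ and $\Pro_\infty$ agree on $\cF_\nu$.

A detection rule is an $\{\cF_t\}$-stopping time $T$ with values in
$\bN\cup\{\infty\}$. Lorden's delay of $T$, and the class of rules that meet
the false alarm level $\gamma\ge1$, are
\[
 \cJ_\cA[T]:=\sup_{\nu\ge0}\operatorname*{ess\,sup}
 \Exp_\nu^\cA[(T-\nu)^+\mid\cF_\nu],
 \qquad \ccg:=\{T:\Exp_\infty[T]\ge\gamma\}.
\]

\begin{definition}
A family of rules $T^*=T^*_\gamma\in\ccg$, $\gamma\ge1$, is second-order
asymptotically optimal with respect to $\cP$ if, for each $\cA\in\cP$, the
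difference $\cJ_\cA[T^*]-\inf_{T\in\ccg}\cJ_\cA[T]$ stays bounded as
$\gamma\to\infty$.
\end{definition}

We use optional sampling in the following form. If $W_t\ge0$ is adapted,
$W_0=0$ and $\Exp_\infty[W_{t+1}\mid\cF_t]=W_t+a$ for a constant $a>0$, then
\begin{equation}\label{eq:os}
 \Exp_\infty[W_T]\le a\,\Exp_\infty[T]
 \qquad\text{whenever }\Exp_\infty[T]<\infty .
\end{equation}
Indeed,
$\Exp_\infty[W_{T\wedge n}]=\sum_{t<n}\Exp_\infty[W_{t+1}-W_t;T>t]
=a\,\Exp_\infty[T\wedge n]$, and Fatou's lemma applies.

\subsection{A lower bound for the oracle}

Fix $\cA\in\cP$. The error in our bound depends on the model only through
\[
 \rho_\cA:=\Exp_\infty[\exp(\ell_1^\cA/2)]=\int\sqrt{f_\cA f_\infty},
 \qquad
 c_\cA:=\sum_{n\ge0}\rho_\cA^n=\frac1{1-\rho_\cA}.
\]
Here $\rho_\cA<1$, because
$1-\rho_\cA=\frac12\int(\sqrt{f_\cA}-\sqrt{f_\infty})^2>0$.

\begin{lemma}\label{lem}
Let $U_t:=\sum_{s=0}^{t-1}(\Lambda^\cA_{s:t})^{1/2}$. For every rule $T$ with
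$\Exp_\infty[T]<\infty$,
\[
 \Exp_\infty[U_T]\le\sqrt{2c_\cA\,\Exp_\infty[T]}.
\]
\end{lemma}

\begin{proof}
We have $U_0=0$ and $U_{t+1}=(1+U_t)\exp(\ell^\cA_{t+1}/2)$. Under
$\Pro_\infty$ the last factor is independent of $\cF_t$, with mean $\rho_\cA$
and second moment $1$. Put $W_t:=U_t^2+2c_\cA U_t$. Since
$c_\cA\rho_\cA=c_\cA-1$,
\[
 \Exp_\infty[W_{t+1}\mid\cF_t]=(1+U_t)^2+2(c_\cA-1)(1+U_t)=W_t+2c_\cA-1 .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:os},
$(\Exp_\infty[U_T])^2\le\Exp_\infty[W_T]\le2c_\cA\Exp_\infty[T]$.
\end{proof}

The benchmark for all delays will be
\[
 D_\cA(h):=\sum_{n\ge0}\Pro_0^\cA(\Lambda^\cA_{0:n}\le h),\qquad h>0 .
\]
It is finite: by \eqref{eq:com} and the inequality $x\le\sqrt{hx}$ for
$0\le x\le h$, the $n$th term is at most $\sqrt h\,\rho_\cA^n$. The next
proposition, proved in the \hyperref[appen]{Appendix}, says that no rule can
do much better than this benchmark, even if it is designed with knowledge
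of~$\cA$.

\begin{proposition}\label{prop}
For all $\gamma\ge1$, $h>0$ and $T\in\ccg$,
\[
 \cJ_\cA[T]\ \ge\ D_\cA(h)-\sqrt{2c_\cA^3\,h/\gamma}.
\]
\end{proposition}

\subsection{The GLR and mixture-based CUSUM rules}

Let $p_\cA>0$, $\cA\in\cP$, be weights that sum to $1$ and do not depend on
$\gamma$. In our notation, the GLR-CUSUM and the two mixture-based rules of
\cite{fs} are
\begin{align*}
 S_b&:=\inf\Bigl\{t\in\bN:\ \max_{0\le s\le t}\,\max_{\cA\in\cP}\,
        p_\cA\Lambda^\cA_{s:t}\ge e^b\Bigr\},\\
 \bar S_b&:=\inf\Bigl\{t\in\bN:\ \max_{0\le s\le t}\,\sum_{\cA\in\cP}
        p_\cA\Lambda^\cA_{s:t}\ge e^b\Bigr\},\\
 \tilde S_b&:=\inf\Bigl\{t\in\bN:\ \sum_{\cA\in\cP}\,\max_{0\le s<t}\,
        p_\cA\Lambda^\cA_{s:t}\ge e^b\Bigr\}.
\end{align*}
The following statement contains \cite[Theorem~1]{fs}, where part (ii) has an
unspecified bounded term and assumes that
$\Exp_0^\cA[(\ell_1^\cA)^2]<\infty$. Its proof is in the
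\hyperref[appen]{Appendix}.

\begin{theorem}\label{thm:main}
Let $\cP$ be arbitrary, $\gamma\ge1$ and $b=\log\gamma$, and let $T^*$ be any
of $S_b$, $\bar S_b$, $\tilde S_b$. Then
\begin{enumerate}
\item[(i)] $T^*\in\ccg$;
\item[(ii)] for every $\cA\in\cP$,
\[
 0\le\cJ_\cA[T^*]-\inf_{T\in\ccg}\cJ_\cA[T]\le\sqrt{2c_\cA^3/p_\cA}.
\]
\end{enumerate}
In particular, all three rules are second-order asymptotically optimal with
respect to $\cP$.
\end{theorem}

\rem The three stopping times are nondecreasing in $b$. Hence (ii) also holds
for any smaller threshold that keeps the rule in $\ccg$, such as one found by
numerical calibration.

\rem Theorem~\ref{thm:main} remains true for Pollak's criterion \cite{pollak},
the supremum of $\Exp^\cA_\nu[T-\nu\mid T>\nu]$ over those $\nu$ with
$\Pro_\infty(T>\nu)>0$. This criterion is at most $\cJ_\cA[T]$, satisfies
\eqref{eq:delay} below, and does not increase when $T$ is replaced by
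$T\wedge n$. The proof of Proposition~\ref{prop} uses only the last two
properties.

\medskip
Although the theorem needs no formula for the delays, the expansion used in
\cite{fs} is easily recovered, and with it the logarithmic dependence on the
weights. This supplement is the only place where we use a bound on the
overshoot.

\begin{corollary}\label{cor}
Suppose that $V_\cA:=\Exp_0^\cA[(\ell_1^\cA)^2]<\infty$, and let
$I_\cA:=\Exp_0^\cA[\ell_1^\cA]$. With $T^*$ as in Theorem~\ref{thm:main},
\[
 \frac{\log\gamma}{I_\cA}-\sqrt{2c_\cA^3}
 \ \le\ \inf_{T\in\ccg}\cJ_\cA[T]\ \le\ \cJ_\cA[T^*]
 \ \le\ \frac{\log(\gamma/p_\cA)}{I_\cA}+\frac{V_\cA}{I_\cA^2}.
\]
\end{corollary}

\section{The special case of independent sensors}\label{sec:special}

Suppose now that there are $K$ independent sensors, that $\cA$ is the set of
affected sensors, and that $\cP$ consists of all non-empty subsets of
$\{1,\ldots,K\}$. Then $\Lambda^\cA_{s:t}=\prod_{k\in\cA}\Lambda^k_{s:t}$,
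where $\Lambda^k_{s:t}$ is the likelihood ratio of sensor $k$. Two further
rules are studied in \cite{fs}, the second of which goes back to Xie and
Siegmund \cite{xie}:
\begin{align*}
 \hat S_b(\pi)&:=\inf\Bigl\{t\in\bN:\ \max_{0\le s\le t}\prod_{k=1}^K
   \bigl(1-\pi+\pi\Lambda^k_{s:t}\bigr)\ge e^b\Bigr\},\\
 \check S_b(\pi)&:=\inf\Bigl\{t\in\bN:\ \max_{0\le s\le t}\prod_{k=1}^K
   \bigl(1-\pi+\pi\max\{\Lambda^k_{s:t},1\}\bigr)\ge e^b\Bigr\}.
\end{align*}
Their second-order optimality \cite[Theorem~2]{fs} follows in the same way,
again without a moment condition.

\begin{theorem}\label{thm:indep}
Conclusions (i) and (ii) of Theorem~\ref{thm:main} hold for
\begin{enumerate}
\item[(a)] $T^*=\hat S_b(\pi)$, where $0<\pi<1$ and $b=\log\gamma$, with
$\pi^{|\cA|}(1-\pi)^{K-|\cA|}$ in place of $p_\cA$;
\item[(b)] $T^*=\check S_b(\pi)$, where $0<\pi\le1$ and
$b=\log(\gamma|\cP|)$, with $\pi^{|\cA|}/|\cP|$ in place of $p_\cA$.
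\end{enumerate}
\end{theorem}

\section{Conclusions}\label{sec:concl}

We proved the second-order optimality theorem of Fellouris and Sokolov by
comparing every delay with the expected time that the likelihood ratio spends
below the threshold. Optional sampling for a sum of likelihood ratios controls
the false alarms, and optional sampling for a quadratic in the sum of their
square roots gives the lower bound. Since the benchmark cancels, the overshoot
is never estimated, which is why no moment condition appears. We have favored
a short argument over a sharp constant, and for numerical approximation of the
delays the renewal-theoretic expansions remain the appropriate tool.

\appendix
\section*{Appendix}\label{appen}

\begin{proof}[Proof of Proposition~\ref{prop}]
We omit the index $\cA$. Suppose first that $T$ is any bounded rule, and fix
$t\ge\nu\ge0$. Under $\Pro_\nu$, the variable $\Lambda_{\nu:t}$ is independent
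of $\{T>\nu\}\in\cF_\nu$ and has the law of $\Lambda_{0:t-\nu}$ under
$\Pro_0$. Separating the cases $T>t$ and $T\le t$, we get
\begin{align}
 \Pro_\infty(T>\nu)\,\Pro_0(\Lambda_{0:t-\nu}\le h)
 &=\Pro_\nu(T>\nu,\ \Lambda_{\nu:t}\le h)\nonumber\\
 &\le\Pro_\nu(T>t)+\Pro_\nu(\nu<T\le t,\ \Lambda_{\nu:t}\le h)\nonumber\\
 &\le\Pro_\nu(T>t)
   +\sqrt h\;\Exp_\infty\bigl[\Lambda_{\nu:t}^{1/2};\,\nu<T\le t\bigr],
 \label{eq:split}
\end{align}
where the last step uses \eqref{eq:com} and $x\le\sqrt{hx}$ for $0\le x\le h$.

We sum \eqref{eq:split} over $t\ge\nu$. The left side gives
$\Pro_\infty(T>\nu)D(h)$. For the first term on the right, conditioning on
$\cF_\nu$ gives
\begin{equation}\label{eq:delay}
 \sum_{t\ge\nu}\Pro_\nu(T>t)=\Exp_\nu[(T-\nu)^+;\,T>\nu]
 \le\Pro_\infty(T>\nu)\,\cJ[T].
\end{equation}
For the second, we decompose according to the value $k$ of $T$. Under
$\Pro_\infty$, the factor $\Lambda_{k:t}^{1/2}$ is independent of $\cF_k$ and
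has mean $\rho^{t-k}$, so
\begin{align*}
 \sum_{t\ge\nu}\Exp_\infty\bigl[\Lambda_{\nu:t}^{1/2};\,\nu<T\le t\bigr]
 &=\sum_{k>\nu}\sum_{t\ge k}\rho^{t-k}\,
    \Exp_\infty\bigl[\Lambda_{\nu:k}^{1/2};\,T=k\bigr]\\
 &=c\,\Exp_\infty\bigl[\Lambda_{\nu:T}^{1/2};\,T>\nu\bigr].
\end{align*}

Next we sum over $\nu\ge0$. Since
$\sum_\nu\Pro_\infty(T>\nu)=\Exp_\infty[T]$ and
$\sum_{\nu<T}\Lambda_{\nu:T}^{1/2}=U_T$, the result is
\[
 \Exp_\infty[T]\,D(h)\le\Exp_\infty[T]\,\cJ[T]+c\sqrt h\;\Exp_\infty[U_T].
\]
Dividing by $\Exp_\infty[T]$ and using Lemma~\ref{lem}, we obtain
\[
 D(h)\le\cJ[T]+\sqrt{2c^3h/\Exp_\infty[T]}.
\]
For a general $T\in\ccg$, apply this to $T\wedge n$ and let $n\to\infty$,
noting that $\cJ[T\wedge n]\le\cJ[T]$ and
$\Exp_\infty[T\wedge n]\uparrow\Exp_\infty[T]\in[\gamma,\infty]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Since $T^*\ge1$, we may assume that $\gamma>1$, and clearly also that
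$\Exp_\infty[T^*]<\infty$. The mixture Shiryaev--Roberts statistic
\[
 R_t:=\sum_{s=0}^{t-1}\sum_{\cA\in\cP}p_\cA\Lambda^\cA_{s:t}
\]
satisfies $R_0=0$ and $\Exp_\infty[R_{t+1}\mid\cF_t]=R_t+1$. In the
definitions of $S_b$ and $\bar S_b$, the index $s=t$ gives a value at most
$1<\gamma$, so it can be dropped. Each of the three detection statistics is
then obtained from $R_t$ by replacing one or both sums with a maximum, and so
is at most $R_t$. Thus $R_{T^*}\ge\gamma$, and \eqref{eq:os} gives
$\Exp_\infty[T^*]\ge\Exp_\infty[R_{T^*}]\ge\gamma$.

(ii) Let $h:=\gamma/p_\cA\ge1$. At a time $t>\nu$, each detection statistic is
at least $p_\cA\Lambda^\cA_{\nu:t}$. Therefore
\begin{equation}\label{eq:incl}
 \{T^*>t\}\subseteq\{\Lambda^\cA_{\nu:t}\le h\},\qquad t\ge\nu,
\end{equation}
the case $t=\nu$ being trivial. The event on the right is independent of
$\cF_\nu$, so
\[
 \Exp_\nu^\cA[(T^*-\nu)^+\mid\cF_\nu]
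 =\sum_{t\ge\nu}\Pro_\nu^\cA(T^*>t\mid\cF_\nu)
 \le\sum_{t\ge\nu}\Pro_\nu^\cA(\Lambda^\cA_{\nu:t}\le h)=D_\cA(h).
\]
Hence $\cJ_\cA[T^*]$ is finite and, by Proposition~\ref{prop},
\[
 \cJ_\cA[T^*]\le D_\cA(h)\le\inf_{T\in\ccg}\cJ_\cA[T]+\sqrt{2c_\cA^3/p_\cA}.
\]
The remaining inequality in (ii) follows from (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $h\ge1$ let $\tau(h):=\inf\{n\in\bN:\Lambda^\cA_{0:n}>h\}$. Then
$\Exp_0^\cA[\tau(h)]\le D_\cA(h)<\infty$. Lorden's inequality
\cite[Theorem~1]{lorden70} states that a random walk with iid increments $\xi$
of positive mean overshoots any nonnegative level by at most
$\Exp[(\xi^+)^2]/\Exp[\xi]$ in expectation. Together with Wald's identity, it
gives
\[
 \log h\le I_\cA\,\Exp_0^\cA[\tau(h)]\le\log h+V_\cA/I_\cA .
\]
The first inequality of the corollary now follows from Proposition~\ref{prop}
with $h=\gamma$, and the second from $T^*\in\ccg$. By \eqref{eq:incl},
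$(T^*-\nu)^+$ is at most the first $n$ with
$\Lambda^\cA_{\nu:\nu+n}>\gamma/p_\cA$. Thus
$\cJ_\cA[T^*]\le\Exp_0^\cA[\tau(\gamma/p_\cA)]$, which gives the third.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
(a) Expanding the product shows that $\hat S_b(\pi)$ is the rule $\bar S_b$
for the class $\cP\cup\{\emptyset\}$, with $f_\emptyset:=f_\infty$ and weights
$\pi^{|\cA|}(1-\pi)^{K-|\cA|}$. The proof of Theorem~\ref{thm:main} applies,
because it uses $f_\cA\ne f_\infty$ only for the subset whose delay is being
bounded.

(b) The $k$th factor in the definition of $\check S_b(\pi)$ lies between
$\max\{\pi\Lambda^k_{s:t},1\}$ and $\max\{\Lambda^k_{s:t},1\}$. Hence the
product lies between $\pi^{|\cA|}\Lambda^\cA_{s:t}$ and
$\max\{1,\max_{\cB\in\cP}\Lambda^\cB_{s:t}\}$. For $\gamma>1$, the upper bound
shows that $R_t\ge\gamma$ at the time of the alarm, where $R_t$ is formed with
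the uniform weights $1/|\cP|$. The lower bound gives \eqref{eq:incl} with
$h=\gamma|\cP|\pi^{-|\cA|}$. These are the only two properties of $T^*$ used in
the proof of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
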